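\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\XP}{X^{\mathsf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{\mathsf{Regret}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{When Is Consistency Optimal in Data-Driven Decision Making?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}
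In the framework of Sala\v{c}, Kupper and Sutter, the decision with the smallest regret certificate minimizes a worst-case regret penalized by a large deviation rate function. This decision is known to be consistent when the penalization dominates the regret of the plug-in rule. We ask whether it can be consistent for any other reason, and answer the question for costs that are affine in the unknown mean. For Gaussian data on a compact parameter set the answer is no, in every dimension and for every concave penalty. Consistency then holds exactly when the plug-in rule satisfies a Lipschitz bound with an explicit constant. For finite state data and linear penalties the answer is no for two states but yes for three, where consistency can occur at an isolated penalty strength. On unbounded parameter sets we identify the problems that have no trade-off between robustness and consistency. In the Gaussian model their optimal value splits off a quadratic term of maximal curvature. Among regular one-parameter natural exponential families they exist in exactly three: the Gaussian, the Poisson and the compound Poisson--exponential family.

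\section{Introduction}
A decision maker wishes to minimize a cost $c(x,\theta)$ over $x\in\X$, but sees the model $\theta\in\Theta$ only through a statistic $Z_n$ that converges to it. \citet{SKS} propose to report a decision $X(Z_n)$ together with a certificate $u(Z_n)$ for its regret, where $\Reg(x,\theta):=c(x,\theta)-\min_y c(y,\theta)$. Given an increasing bijection $\ell:\R\to\R$ with $\ell(0)=0$, called the penalty, and a rate $r>0$, the entropic version of their reliability requirement is
\[
\limsup_{n\to\infty}\frac1n\log\mathbb E_\theta\Big[\exp\big(n\,\ell(\Reg(X(Z_n),\theta)-u(Z_n))\big)\Big]\le -r,\qquad\forall\theta\in\Theta .
\]
They show that, if $(Z_n)$ satisfies a Laplace principle with a regular rate function $\I$, the pointwise smallest certificate among continuous pairs $(X,u)$ is
\begin{equation}\label{eq:SKS}
u^\star(z)=\min_{x\in\X}\max_{\theta\in\Theta}\big\{\Reg(x,\theta)-\ell^{-1}(\I_\theta(z)-r)\big\}.
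\end{equation}
The optimal decision $X^\star(z)$ is the minimizer in \eqref{eq:SKS}. Its regret converges to the \emph{consistency gap} $\Gamma(\theta):=\Reg(X^\star(\theta),\theta)$, which need not vanish.

They also give a sufficient condition for $\Gamma\equiv0$, namely that $u^\star$ equals its lower bound $-\ell^{-1}(-r)$ on $\Theta$. In that case the adversary in \eqref{eq:SKS} gains nothing by moving away from the observed model. We call this \emph{domination}. There is, however, a second way for the gap to vanish. The adversary may gain by moving, but gain equally in opposing directions, so that the best response is still the plug-in decision. We call this \emph{balance}. A balanced decision is optimally hedged against an active adversary and loses nothing in the limit. Our question is therefore:
\begin{center}\emph{Can the optimal decision be consistent without domination, and if so, when?}\end{center}
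The question cannot be settled one model at a time. Symmetry easily produces balance at a single $\theta$, the inner problem in \eqref{eq:SKS} is not concave, and constraints on $x$ allow many models to share an optimal decision.

\paragraph{Related work.}
The optimality criterion descends from \citet{VPEK} and \citet{SVPK}, who use cost instead of regret and a hard threshold on the rate function. In that setting \citet{BVP} obtain consistency by weakening the guarantee to a subexponential one. The closest results are in \citet[Section~2.3]{SKS}. The revised version of that paper adds verifiable conditions for consistency at fixed $\ell$ and $r$. These conditions are sufficient, and under them the certificate converges to $-\ell^{-1}(-r)$, so they lead to domination. For squared-error estimation of a Bernoulli parameter under an exponential criterion, \citet[Section~4.6]{Merhav} finds a phase transition at the constant of Pinsker's inequality. This is a precursor, for one cost, of Theorem~\ref{thm:finite}(a). \citet{Sanabria} computes the Wasserstein radius below which a discrete sample average design has zero worst-case regret at a given data set.

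Examples of balance are known. \citet[Theorem~4]{FB} show that for unconstrained convex quadratic losses the plug-in decision minimizes worst-case regret over Wasserstein balls of every radius. \citet[Appendix~B]{Grunwald} uses two opposing worst-case parameters to prove a minimax property of maximum likelihood under relative entropy loss. The sufficiency halves of our results in Section~\ref{sec:unbounded} rest on the same idea, and what we add is necessity. The functional equation behind Theorem~\ref{thm:three} is an instance of the equality problem for Cauchy means, solved for smooth generators by \citet{Losonczi}; we give a direct argument. A different list of three families (Gaussian, gamma and compound Poisson--exponential) arises in horizon-independent prediction \citep{BGHHK}.

\paragraph{Contribution.}
Our main results are the following.
\begin{enumerate}
\item For Gaussian data on a compact convex set, we prove that domination is necessary for consistency. This yields an exact threshold that covers all concave penalties, hard ambiguity sets and uncertain sources. No differentiability or strong convexity of the cost is needed.
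\item For finite state data and linear penalties, we prove necessity for one-dimensional models. In dimension $m$ we prove a converse up to a factor $m+1$ when distinct models have distinct optimal decisions. We then construct a three-state problem that is consistent without domination, and in which a slightly stronger penalization destroys consistency.
\item On unbounded parameter sets, we classify the problems that are consistent at every rate, both for Gaussian data in any dimension and for one-parameter exponential families. For losses affine in the uncertainty, this gives a converse to the theorem of \citet{FB}.
\end{enumerate}

\paragraph{Structure.}
Section~\ref{sec:main} fixes the setting and states the results for compact models. Section~\ref{sec:unbounded} treats unbounded models, and Section~\ref{sec:examples} gives examples. All proofs are collected in Section~\ref{sec:proofs}.

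\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $B(z,t)$ for the closed ball, $\conv$ for the convex hull and $y_+$ for $\max\{y,0\}$. The probability simplex in $\R^d$ is $\Delta_d$.

\section{Problem Statement and Main Results}\label{sec:main}

\subsection{Problem statement}
\begin{assumption}[Expected cost]\label{ass}\leavevmode
\begin{enumerate}[label=(\Roman*)]
\item The set $\Theta\subseteq\R^m$, $m\ge1$, is convex with non-empty interior, and $\X$ is a non-empty convex subset of a Euclidean space.
\item The cost is $c(x,\theta)=a(x)-\ip{k(x)}{\theta}$ with $a,k$ continuous, and it is strictly convex in $x$ for each $\theta\in\Theta$.
\item Both $\Theta$ and $\X$ are compact.
\end{enumerate}
\end{assumption}
If $\Theta\subseteq\Delta_d$, we identify its affine hull with $\R^m$. Every expected loss is then affine in $\theta$, as (II) requires. The plug-in decision $\XP(\theta):=\argmin_x c(x,\theta)$ is unique and continuous. Define
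\[
v(\theta):=-\min_{x\in\X}c(x,\theta),\qquad p(\theta):=k(\XP(\theta)).
\]
Then $v$ is convex with continuous gradient $p$, and the plug-in regret is
\begin{equation}\label{eq:D}
D(\theta,z):=\Reg(\XP(z),\theta)=v(\theta)-v(z)-\ip{p(z)}{\theta-z}.
\end{equation}
Note that $D(\theta,z)=0$ if and only if $\XP(\theta)=\XP(z)$.

The pair $(\ell,r)$ affects $X^\star$ only through $\psi(t):=\ell^{-1}(t-r)-\ell^{-1}(-r)$, which is convex when $\ell$ is concave. More generally, a \emph{weight} is a non-decreasing lower semicontinuous function $\psi:[0,\infty)\to[0,\infty]$ that is finite near $0$ and has $\psi(0)=0$. The \emph{linear weight} with slope $\beta>0$ is $\psi(t)=\beta t$. The \emph{hard weight} with rate $r>0$ is $0$ on $[0,r]$ and $\infty$ elsewhere; it gives minimax regret over the ambiguity set $\{\theta:\I_\theta(z)\le r\}$. For any weight, $X^\star(z)$ minimizes
\[
G(x,z):=\sup_{\theta\in\Theta}\{\Reg(x,\theta)-\psi(\I_\theta(z))\}.
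\]
We call $X^\star$ \emph{consistent} if $\Gamma\equiv0$, that is, if $X^\star=\XP$ on $\Theta$.

The rate functions in our theorems are continuous on $\Theta\times\Theta$ and vanish exactly on the diagonal. Hence $G(x,z)\ge\Reg(x,z)$ for $z\in\Theta$. The sufficient condition of \citet{SKS}, which says that $\min_xG(x,z)=0$ on $\Theta$, is therefore equivalent to
\begin{equation}\tag{D}\label{dom}
D(\theta,z)\le\psi(\I_\theta(z)),\qquad\forall\theta,z\in\Theta .
\end{equation}
For a linear weight, \eqref{dom} means that $\beta$ is at least the \emph{critical slope}
\[
\beta_c:=\sup_{\theta,z\in\Theta,\ \theta\ne z}\frac{D(\theta,z)}{\I_\theta(z)}\in[0,\infty].
\]

\subsection{Gaussian data}
The empirical mean of i.i.d.\ $\mathcal N(\theta,\Sigma)$ observations, with $\Sigma$ known and invertible, has the rate function $\I_\theta(z)=\frac12|\Sigma^{-1/2}(\theta-z)|^2$.

\begin{thm}[Exact consistency threshold]\label{thm:gauss}
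Let Assumption~\ref{ass} hold, let $\I$ be the Gaussian rate function, and let $\psi$ be a convex weight with initial slope $\kappa:=\psi'(0+)$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $X^\star$ is consistent.
\item The domination condition \eqref{dom} holds.
\item $\beta_c\le\kappa$.
\item $|\Sigma^{1/2}(p(\theta)-p(z))|\le\kappa\,|\Sigma^{-1/2}(\theta-z)|$ for all $\theta,z\in\Theta$.
\end{enumerate}
\end{thm}

Thus consistency depends on a concave penalty through one number, the right derivative of $\ell^{-1}$ at $-r$. The growth of $\ell^{-1}$ beyond that point is irrelevant.

\subsection{Finite state data}
The empirical measure of i.i.d.\ observations with $d$ states has the rate function $\I_\theta(z)=\sum_iz_i\log(z_i/\theta_i)$. Here the answer depends on the dimension.

\begin{thm}[Two states versus three]\label{thm:finite}
Let Assumption~\ref{ass} hold with $\Theta\subseteq\Delta_d\cap(0,1]^d$ of dimension $m$, and let $\I$ be the relative entropy. Denote by $\mathcal S$ the set of slopes $\beta>0$ whose linear weight makes $X^\star$ consistent.
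\begin{enumerate}[label=(\alph*)]
\item If $m=1$, in particular if $d=2$, then $\mathcal S=\{\beta>0:\beta\ge\beta_c\}$.
\item If $\XP$ is injective and $[\beta,(m+1)\beta]\subseteq\mathcal S$, then $\beta_c\le(m+1)\beta$.
\item For $d=3$ there are a triangle $\Theta$ and a cost, with $\XP$ injective and $\beta_c<\infty$, such that $\mathcal S$ has an isolated point $\beta<\beta_c$.
\end{enumerate}
\end{thm}

\begin{rem}[Closing the gap]
The set $\mathcal S$ always contains every positive slope $\beta\ge\beta_c$. If $\XP$ is injective, part (b) shows that the gap vanishes identically for all large $\beta$ if and only if $\beta_c<\infty$. It also places the start of this regime between $\beta_c/(m+1)$ and $\beta_c$. By part (c), the gap can close, reopen and close again as $\beta$ increases. We do not know whether injectivity or the factor $m+1$ can be removed from the conclusion of (b).
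\end{rem}

\section{Unbounded Parameter Spaces}\label{sec:unbounded}
The proof of Theorem~\ref{thm:gauss} ends with a contradiction at an extreme point of a convex subset of $\Theta$. In an unbounded model such a point may not exist, and balance can persist at every rate. In this section we keep parts (I) and (II) of Assumption~\ref{ass}. In place of (III), we assume that $\XP$ exists and is continuous.

\begin{thm}[Splitting]\label{thm:split}
Let $\Theta=\R^m$ and $\I_\theta(z)=\frac12|\theta-z|^2$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $X^\star$ is consistent for the hard weight of every rate $r>0$.
\item There are $L\ge0$ and a unit vector $\nu$ such that $p$ is $L$-Lipschitz and
\[
p(\theta+t\nu)=p(\theta)+Lt\nu,\qquad\forall\theta\in\R^m,\ t\in\R.
\]
\end{enumerate}
In this case $\XP(z)$ minimizes $G(\cdot,z)$ for every $z\in\Theta$ and every weight.
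\end{thm}
In coordinates with first axis $\nu$, condition (b) says that, up to an affine term, $v(\theta)=\frac L2\theta_1^2+\tilde v(\theta_2,\dots,\theta_m)$, where $\tilde v$ is any convex function with $L$-Lipschitz gradient.

Next consider a one-parameter natural exponential family that is regular, meaning that its natural parameter space is open. Let $\Theta$ be its interval of means and $V$ its variance function, which is smooth and positive. The empirical mean has the rate function
\begin{equation}\label{eq:nef}
\I_\theta(z)=\int_z^\theta\frac{t-z}{V(t)}\,dt .
\end{equation}
By regularity, $\I_\theta(z)\to\infty$ as $\theta$ approaches either end of $\Theta$.

\begin{thm}[Three exceptional families]\label{thm:three}
Let $\I$ be given by \eqref{eq:nef} and suppose that $\XP$ is not constant. Then $X^\star$ is consistent for the hard weight of every rate $r>0$ if and only if, after an affine change of the observations,
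\[
V(\theta)\propto\theta^{q}\quad\text{and}\quad v''(\theta)\propto\theta^{-2q}\qquad\text{for some }q\in\{0,1,\tfrac32\}.
\]
In this case $\XP(z)$ minimizes $G(\cdot,z)$ for every $z\in\Theta$ and every weight.
\end{thm}
The exponents $0$, $1$ and $\frac32$ belong to the Gaussian family, the Poisson family and the family of Poisson sums of exponential variables. In each of them the plug-in regret is determined up to a constant factor. For Bernoulli, gamma or negative binomial data, every non-trivial cost is inconsistent at some rate.

\section{Modeling Examples}\label{sec:examples}

\paragraph{Portfolio selection.}
Let $c(x,\theta)=-x^\top\theta+\rho\,x^\top\Sigma x$ with $\rho>0$, a polytope $\X$ and Gaussian returns whose mean lies in a compact $\Theta$, as in \citet{SKS}. Then $\Sigma^{1/2}p(\theta)$ is the projection of $\Sigma^{-1/2}\theta/(2\rho)$ onto $\Sigma^{1/2}\X$. Projection onto a polytope is piecewise affine, and its Jacobians are orthogonal projections. Hence $\beta_c=1/(2\rho)$, unless the optimal portfolio is constant on $\Theta$. For the penalty $\ell^{-1}(y)=(e^{\beta y}-1)/\beta+\beta y$ used in that paper, Theorem~\ref{thm:gauss} gives
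\[
\Gamma\equiv0\quad\Longleftrightarrow\quad\beta+e^{-\beta r}\ge\frac1{2\rho}.
\]
For $\rho=1$ and $r\le5$, the regret-based decision is therefore consistent for every $\beta>0$. For $\rho=1$ and $r=10$, it is consistent at $\beta=0.05$ and $\beta=0.5$, but not at $\beta=0.2$.

\paragraph{A cost without quadratic growth.}
Let $c(x,\theta)=x^4/4-x\theta$ on $\X=\Theta=[-1,1]$, with Gaussian data. Since $D(\theta,0)=\frac34|\theta|^{4/3}$, we have $\beta_c=\infty$, and no concave penalty is consistent.

\paragraph{Hard ambiguity sets and uncertain sources.}
A hard weight is convex with $\kappa=0$. The same is true of the weight induced by an uncertain Gaussian source whose mean lies within Mahalanobis distance $R>0$ of $\theta$. Indeed, for $z\in\Theta$ the robust rate function is $\frac12(\sqrt{2\I_\theta(z)}-R)_+^2$. This is a convex function of $\I_\theta(z)$ that vanishes near $0$, and it stays so after composition with a convex weight. By Theorem~\ref{thm:gauss}, in both cases $X^\star=\XP$ on a compact $\Theta$ only if one decision is optimal under all models.

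\paragraph{Wasserstein regret.}
Consider a loss $a(x)-\ip{x}{\xi}$ with $\xi\in\R^m$. The means of the laws in a Euclidean Wasserstein ball fill the ball of the same radius around the nominal mean. Theorem~\ref{thm:split} thus characterizes when the plug-in decision minimizes worst-case regret for all radii and all nominal laws. The loss need not be quadratic: one may take $a(x)=\frac12x_1^2+\tilde a(x_2,\dots,x_m)$ on $\R^m$ with any $1$-strongly convex $\tilde a$.

\paragraph{Production at a random unit cost.}
A producer chooses $x>0$ and pays a random unit cost with mean $\theta$. The cost $x\theta-\log x$ satisfies the conditions of Theorem~\ref{thm:three} for Poisson data. The cost $x\theta-2\sqrt x$ does so for compound Poisson--exponential data.

\section{Proofs}\label{sec:proofs}
For $z\in\Theta$, let
\[
w(z):=G(\XP(z),z)=\max_{\theta\in\Theta}\{D(\theta,z)-\psi(\I_\theta(z))\}\ge0,
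\]
and let $M(z)$ be the set of maximizers. Whenever we use $M(z)$, either $\Theta$ is compact or the weight is hard with a compact ambiguity set. Thus $M(z)$ is non-empty and compact. The first lemma is the usual least favorable prior condition; see \citet{BMSW} for a version for Bregman distances.

\begin{lemma}[Balance]\label{lem:balance}
The decision $\XP(z)$ minimizes $G(\cdot,z)$ if and only if there is $b_z\in\conv M(z)$ with $\XP(b_z)=\XP(z)$. It is then the only minimizer.
\end{lemma}
\begin{proof}
If $b_z$ exists, average over points of $M(z)$ with barycenter $b_z$. Since $c$ is affine in $\theta$, this gives $G(x,z)\ge w(z)+\Reg(x,b_z)$ for all $x$.

If it does not exist, put $x_0=\XP(z)$. Then $\max_{b\in\conv M(z)}\min_x\{c(x,b)-c(x_0,b)\}<0$. The minimax theorem \citep{Sion} gives $x_1$ such that $g(\theta):=c(x_1,\theta)-c(x_0,\theta)$ is negative on $M(z)$. For $x_t=(1-t)x_0+tx_1$ we have $\Reg(x_t,\theta)\le D(\theta,z)+tg(\theta)$. On a neighborhood of $M(z)$, the function $g$ is below a negative constant. Outside this neighborhood, the maximand defining $w(z)$ stays a fixed amount below $w(z)$, and $g$ is bounded on the compact set over which we maximize. Hence $G(x_t,z)<w(z)$ for small $t>0$.
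\end{proof}

\subsection{Gaussian data}
Replacing $\theta$ by $\Sigma^{-1/2}\theta$ and $k$ by $\Sigma^{1/2}k$, we assume that $\Sigma$ is the identity. The next lemma is the main step. It shows that, under consistency, steepness of $p$ at small scales must be matched by steepness of $p$ at a fixed scale or by steepness of $\psi$.

\begin{lemma}[Comparison of scales]\label{lem:scales}
Let Assumption~\ref{ass} hold and let $X^\star$ be consistent. Suppose that $\delta,\Lambda>0$ satisfy
\begin{enumerate}[label=(\roman*)]
\item $\ip{p(\theta)-p(z)}{\theta-z}\le\Lambda|\theta-z|^2$ for all $\theta,z\in\Theta$ with $|\theta-z|\ge\delta$,
\item $\psi$ is finite and $\Lambda$-Lipschitz on $[0,\delta^2/2]$.
\end{enumerate}
Then $p$ is $\Lambda$-Lipschitz on $\Theta$.
\end{lemma}
\begin{proof}
Call two distinct points $z,z'\in\Theta$ a \emph{steep pair} if $p(z')-p(z)=\lambda(z'-z)$ for some $\lambda>\Lambda$. Put $E(\theta):=\frac12(|\theta-z'|^2-|\theta-z|^2)$, an affine function. By \eqref{eq:D},
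\begin{equation}\label{eq:pair}
D(\theta,z')-D(\theta,z)=\lambda E(\theta)+\sigma,\qquad\sigma:=\tfrac\lambda2|z'-z|^2-D(z',z).
\end{equation}

\emph{Step 1: no steep pair satisfies $E(b_z)>0>E(b_{z'})$.}
If $E(b_z)>0$, some $\theta\in M(z)$ has $E(\theta)>0$, so that $s:=|\theta-z|<s':=|\theta-z'|$. Let $\tilde s$ be the point of $[s,s']$ nearest to $\delta$. Let $\tilde\theta$ be the point of the segment $[z',\theta]$ at distance $\tilde s$ from $z'$. Integrating (i) from $\tilde\theta$ to $\theta$, and using (ii), we get
\[
D(\tilde\theta,z')\ge D(\theta,z')-\tfrac\Lambda2(s'^2-\tilde s^2),\qquad
\psi(\tilde s^2/2)\le\psi(s^2/2)+\tfrac\Lambda2(\tilde s^2-s^2).
\]
Together with \eqref{eq:pair}, this yields
\[
w(z')\ge D(\tilde\theta,z')-\psi(\tilde s^2/2)\ge w(z)+\sigma+(\lambda-\Lambda)E(\theta)>w(z)+\sigma .
\]
Exchanging $z$ and $z'$ changes the signs of $E$ and $\sigma$. Thus $E(b_{z'})<0$ would give $w(z)>w(z')-\sigma$, a contradiction.

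\emph{Step 2: an interior bound.}
Let $\mu$ be the modulus of continuity of $p$ and set $L_t:=\max\{\Lambda,2\mu(t)/t\}$. Note that $tL_t\to0$ as $t\downarrow0$. We claim that
\begin{equation}\label{eq:upper}
D(\theta,z)\le\tfrac12L_t|\theta-z|^2\qquad\text{if }\theta\in\Theta\text{ and }B(z,t)\subseteq\Theta .
\end{equation}
Fix $\lambda>L_t$ and put $\chi:=\frac\lambda2|\cdot|^2-v$. Let $y$ be a subgradient at $z$ of the convex envelope of $\chi$ on $\Theta$, and let $C$ be the set of minimizers of $\chi-\ip{y}{\cdot}$ on $\Theta$. By compactness the envelope at $z$ is attained by a convex combination, so $z\in\conv C$. For $\theta,\theta'\in C$, adding the first-order conditions at the two ends of $[\theta,\theta']$ gives $\lambda|\theta-\theta'|\le\mu(|\theta-\theta'|)$. Since $\Theta$ is convex, $\mu(s)\le2s\mu(t)/t$ for $s\ge t$. Hence $C$ has diameter less than $t$ and lies in the interior of $\Theta$.

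Suppose that $C$ contains two points $\theta\ne\theta'$. Then $\chi$ has the same tangent plane at both, so they form a steep pair with $\sigma=0$. As $\XP(\theta)\ne\XP(\theta')$, identity \eqref{eq:pair} gives
\[
\lambda E(b_\theta)=D(b_\theta,\theta')>0,\qquad\lambda E(b_{\theta'})=-D(b_{\theta'},\theta)<0,
\]
contrary to Step 1. Therefore $C=\{z\}$, and $\chi$ lies above its tangent plane at $z$. Letting $\lambda\downarrow L_t$ proves \eqref{eq:upper}.

Now insert $\theta=z+(p(z')-p(z))/L_t$ into
$0\le D(\theta,z')=D(\theta,z)+D(z,z')-\ip{p(z')-p(z)}{\theta-z}$. By \eqref{eq:upper},
\begin{equation}\label{eq:lower}
D(z,z')\ge\frac{|p(z')-p(z)|^2}{2L_t}\qquad\text{if }B(z,t)\subseteq\Theta\text{ and }|p(z')-p(z)|\le tL_t .
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower}, $p$ is locally Lipschitz in the interior of $\Theta$.

\emph{Step 3: the sharp bound.}
Let $p$ be differentiable at $z$, with $B(z,2t)\subseteq\Theta$. Its derivative is symmetric and positive semidefinite. Suppose that the largest eigenvalue $\lambda_0$ exceeds $\Lambda$. For $\eps\in(0,t)$, let $z'$ maximize $D(\cdot,z)$ on the sphere of radius $\eps$ around $z$. The Lagrange condition gives $p(z')-p(z)=\lambda(z'-z)$. Taylor expansion gives
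\[
D(z',z)=\tfrac12\lambda_0\eps^2+o(\eps^2),\qquad\lambda\eps^2=2D(z',z)+o(\eps^2).
\]
For small $\eps$ the pair is thus steep, with $\lambda\to\lambda_0$ and $\sigma=o(\eps^2)$.

Choose $\tau\in(0,1)$ with $\tau L_{\tau t}<\lambda_0$, and put $z_\tau:=(1-\tau)b_z+\tau z$. Then $B(z_\tau,\tau t)\subseteq\Theta$. Also $\XP(z_\tau)=\XP(z)$, because $c$ is affine in $\theta$. For small $\eps$, \eqref{eq:lower} and \eqref{eq:pair} give
\[
\frac{\lambda^2\eps^2}{2L_{\tau t}}\le D(z_\tau,z')=\lambda(1-\tau)E(b_z)+\tfrac12\lambda\tau\eps^2+\sigma .
\]
By the choice of $\tau$, this forces $E(b_z)>0$ for small $\eps$. Since also $B(z',t)\subseteq\Theta$, the same argument with $z$ and $z'$ exchanged gives $E(b_{z'})<0$. This contradicts Step 1. The derivative of $p$ therefore has norm at most $\Lambda$ almost everywhere. Hence $p$ is $\Lambda$-Lipschitz in the interior of $\Theta$, and by continuity on $\Theta$.
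\end{proof}

\begin{lemma}[Sets of maximal curvature]\label{lem:faces}
Let $\Theta$ be closed and let $p$ be $L$-Lipschitz with $L>0$. The sets $F_z:=\{\theta\in\Theta:p(\theta)-p(z)=L(\theta-z)\}$ are closed and convex, and they partition $\Theta$. We have $D(\theta,z)\le\frac L2|\theta-z|^2$, with equality if and only if $\theta\in F_z$. If $\XP(z)$ minimizes $G(\cdot,z)$ and $M(z)\subseteq F_z\setminus\{z\}$, then $z$ is not an extreme point of $F_z$.
\end{lemma}
\begin{proof}
The sets $F_z$ are the level sets of $\theta\mapsto p(\theta)-L\theta$. With $h=\theta-z$,
\[
D(\theta,z)=\int_0^1\ip{p(z+sh)-p(z)}{h}\,ds\le\tfrac L2|h|^2 .
\]
Equality forces $\ip{p(\theta)-p(z)}{h}=L|h|^2$, and then $\theta\in F_z$ by Cauchy--Schwarz. Conversely, if $\theta\in F_z$, then $D(\theta,z)+D(z,\theta)=L|h|^2$, so equality holds. Thus $F_z$ is the zero set of the non-negative function $\frac L2|\cdot-z|^2-D(\cdot,z)$. This function is convex, and hence so is $F_z$. Under the last hypothesis, $b_z\in F_z$ and $p(b_z)=p(z)$. Therefore $z=b_z\in\conv(F_z\setminus\{z\})$.
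\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gauss}}]
Integration gives (d)$\Rightarrow$(c), and $\psi(t)\ge\kappa t$ gives (c)$\Rightarrow$(b). Under (b) we have $z\in M(z)$, so (a) follows from Lemma~\ref{lem:balance}.

Assume (a). Lemma~\ref{lem:scales} with small $\delta$ and large $\Lambda$ shows that $p$ has a finite best Lipschitz constant $L$. Suppose that $L>\kappa$. Let $t^*\in(0,\infty]$ be the smallest maximizer of the concave function $Lt-\psi(t)$, with $t^*=\infty$ if there is none. If $\delta^2/2<t^*$, then $\psi$ has a Lipschitz constant smaller than $L$ on $[0,\delta^2/2]$. By Lemma~\ref{lem:scales}, condition (i) must fail for every $\Lambda<L$. By compactness, some pair with $|\theta-z|\ge\delta$ satisfies $\ip{p(\theta)-p(z)}{\theta-z}=L|\theta-z|^2$, that is, $\theta\in F_z$. Letting $\delta^2/2\uparrow t^*$, we find that $t^*<\infty$ and that some member $F$ of the partition has diameter at least $\sqrt{2t^*}$.

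Let $z$ be an endpoint of a diameter of $F$, so that $z$ is an extreme point of $F=F_z$. For all $\theta\in\Theta$,
\[
D(\theta,z)-\psi(\I_\theta(z))\le L\,\I_\theta(z)-\psi(\I_\theta(z))\le Lt^*-\psi(t^*).
\]
Both inequalities are equalities at a point of $F$ at distance $\sqrt{2t^*}$ from $z$. They are therefore equalities at every $\theta\in M(z)$. Since $Lt^*-\psi(t^*)>0$, we get $M(z)\subseteq F_z\setminus\{z\}$, which contradicts Lemma~\ref{lem:faces}. Hence $L\le\kappa$, which is (d).
\end{proof}

\subsection{Finite state data}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}(a)}]
Let $\beta\in\mathcal S$. We must show that $w\equiv0$. Parametrize the segment $\Theta$ as $t\mapsto\theta^0+th$ and identify it with an interval. Then $\beta\I_\theta(z)=\int_z^\theta(t-z)J(t)\,dt$, where $J(t):=\beta\sum_ih_i^2/(\theta^0_i+th_i)$ is smooth and $J''>0$. Put $K:=D-\beta\I$ and $S:=\{w>0\}$.

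Each $M(z)$ contains points $\theta_-\le z\le\theta_+$, with strict inequalities if $z\in S$. For $z\notin S$ take $\theta_\pm=z$. For $z\in S$, the function $D(\cdot,z)$ is positive on $M(z)$ and monotone on each side of $z$. If $M(z)$ lay on one side, then $D(b_z,z)>0$, contrary to Lemma~\ref{lem:balance}.

For $z<z'$, take $\theta=\theta_-(z)$ and $\theta'=\theta_+(z')$. The inequality $K(\theta,z)+K(\theta',z')\ge K(\theta',z)+K(\theta,z')$ reads
\[
(p(z')-p(z))(\theta'-\theta)\le(z'-z)\int_\theta^{\theta'}J .
\]
Thus the non-decreasing function $p$ is Lipschitz, and so is $w$. Let $z$ be an interior point where both are differentiable. For $\theta\in M(z)$, the function $w-K(\theta,\cdot)$ has a minimum at $z$, so
\begin{equation}\label{eq:env}
w'(z)=\int_z^\theta\big(J(t)-p'(z)\big)\,dt .
\end{equation}
If $z\in S$, it follows that $p'(z)$ is the average of $J$ over $[\theta_-,\theta_+]$. If $z\notin S$, then $K(\cdot,z)\le0$ gives $p'(z)\le J(z)$.

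Suppose that the open set $S$ is non-empty, and let $\mu$ be the essential supremum of $p'$ on $S$. Then $p'\le\max\{\mu,J\}$ almost everywhere. For $z\in S$, the one-sided first-order condition at $\theta_\pm$ says that $J(\theta_\pm)$ is at most the average of $p'$ between $z$ and $\theta_\pm$. By convexity of $J$, this forces $J(\theta_\pm)\le\max\{\mu,J(z)\}$. Strict convexity gives $J(z)<\max_\pm J(\theta_\pm)$, so $J(z)<\mu$ and $J(\theta_\pm)\le\mu$. Writing $[\alpha,\gamma]:=\{t\in\Theta:J(t)\le\mu\}$, we have $\theta_\pm\in[\alpha,\gamma]$ and $S\subseteq(\alpha,\gamma)$.

Choose $z_j\in S$ satisfying \eqref{eq:env} with $p'(z_j)\to\mu$. Since $J''$ is bounded below by a positive constant, the lengths $\theta_+(z_j)-\theta_-(z_j)$ tend to zero. Hence $J(z_j)\to\mu$. After passing to a subsequence and reflecting if necessary, $z_j\to\gamma$ and $J(\gamma)=\mu$.

For $z<\gamma$ close to $\gamma$, the function $J$ increases on $[z,\gamma]$, and its average over $[\alpha,z]$ is less than $J(z)$. The average over $[\theta,z]$ is convex in $\theta$, so it is at most $J(z)$ for all $\theta\in[\alpha,z)$. For almost every such $z\in S$, therefore, $p'(z)$ is at most the average of $J$ over $[z,\theta_+]$, and \eqref{eq:env} gives $w'(z)\ge0$. Off $S$ we have $w'=0$ almost everywhere. So $w$ is non-decreasing on a left neighborhood of $\gamma$. As $w(\gamma)=0$, it vanishes there, which contradicts $z_j\in S$.
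\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}(b)}]
Fix $z\in\Theta$. It is a convex combination of at most $m+1$ extreme points, one of which has weight at least $1/(m+1)$. Thus $(m+1)z=z^0+m\tilde z$ with $z^0$ extreme and $\tilde z\in\Theta$. For $t\in[0,m]$, put
\[
\beta_t:=(1+t)\beta,\qquad z^t:=\frac{z^0+t\tilde z}{1+t},
\]
and let $w_t$ be the value of $w(z^t)$ for the slope $\beta_t$. By Lemma~\ref{lem:balance} and injectivity, the corresponding maximizers carry a probability measure $\pi_t$ with barycenter $z^t$. Since $z^0$ is extreme, $\pi_0$ is a point mass and $w_0=0$.

For $s<t$, a direct computation gives
\[
\beta_t\I_\theta(z^t)-\beta_s\I_\theta(z^s)=\beta(t-s)\sum_i\tilde z_i\log\frac{z_i^t}{\theta_i}-\beta_s\I_{z^t}(z^s).
\]
By Jensen's inequality, each logarithm has a non-negative $\pi_t$-integral. Moreover, the $\pi_t$-integral of $D(\theta,z^s)-D(\theta,z^t)$ equals $D(z^t,z^s)\ge0$. Consequently,
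\[
w_s\ge\int\big(D(\theta,z^s)-\beta_s\I_\theta(z^s)\big)\,\pi_t(d\theta)\ge w_t-\beta_s\I_{z^t}(z^s)=w_t-O((t-s)^2).
\]
Summing over finer and finer partitions of $[0,m]$ gives $w_m\le w_0=0$. As $z^m=z$ was arbitrary, \eqref{dom} holds for the slope $(m+1)\beta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}(c)}]
Identify $\R^2$ with $\mathbb C$. Let $\omega=e^{2\pi i/3}$ and $T=\conv\{1,\omega,\omega^2\}$. For a differentiable $f$, write $B_f(\theta,z):=f(\theta)-f(z)-\ip{\nabla f(z)}{\theta-z}$. We first choose $\delta\in(0,\frac1{16})$ small, and then $\eps>0$ small depending on $\delta$.

\emph{Step 1: construction.}
Let $\Theta$ be the image of $T$ under $\zeta\mapsto\frac13\big(1+2\eps\re(\zeta\bar\omega^j)\big)_{j=0,1,2}$, and use $\zeta$ as its coordinate. Put $\beta:=3/\eps^3$. Then $\beta\I_\theta(z)=B_\Phi(z,\theta)$, where $\Phi$ is $\beta$ times the relative entropy with respect to the uniform law. Taylor expansion gives, in $C^2(T)$,
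\[
\Phi(\zeta)=\tfrac3\eps|\zeta|^2-\re\zeta^3+O(\eps).
\]
By symmetry there is $A=\frac3\eps-\frac32+O(\eps)$ such that $q_\eps:=\Phi-A|\cdot|^2$ has zero gradient at all three vertices. Then $q_\eps=q+O(\eps)$ in $C^2(T)$, where $q(\zeta):=\frac32|\zeta|^2-\re\zeta^3$. Define
\[
f_\delta(\zeta):=\tfrac12(|\zeta|^2-\delta)_+^2,\qquad v:=A|\cdot|^2-f_\delta .
\]
For small $\eps$, the radial function $v$ is strongly convex on the unit disc, and its gradient is Lipschitz. Let $\X$ be the disc $\nabla v(B(0,1))$ and let
\[
c(x,\theta):=\max_{|\zeta|\le1}\{\ip{x}{\zeta}-v(\zeta)\}-\ip{x}{\theta}.
\]
The first term has the injective gradient $(\nabla v)^{-1}$ on $\X$, so $c$ is strictly convex in $x$. Its minimum is $-v(\theta)$, the map $\XP=\nabla v$ is injective, and $\beta_c<\infty$. The set $M(z)$ consists of the minimizers over $T$ of
\[
N(\theta,z):=\beta\I_\theta(z)-D(\theta,z)=B_{q_\eps}(z,\theta)+B_{f_\delta}(\theta,z).
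\]

\emph{Step 2: if $|z|^2\ge\delta$, then $N(\cdot,z)\ge0$.}
Write $\theta-z=s\nu$ with $s\ge0$ and $|\nu|=1$, and put $\gamma:=\re\nu^3$. We have
\[
B_q(z,\theta)=s^2\big(\tfrac32-\re(\nu^2(z+2\theta))\big),\qquad
B_{f_0}(\theta,z)=s^2\big(|z|^2+\tfrac12\ip{\theta+z}{\nu}^2\big).
\]
Use $\re(\nu^2(z+2\theta))=3\re(\nu^2\theta)-s\gamma$ and $s=2\ip\theta\nu-\ip{\theta+z}{\nu}$, and complete the square. The sum of the two terms becomes $s^2(|z|^2+P)$, where
\[
P:=\tfrac12\big(\ip{\theta+z}{\nu}-\gamma\big)^2+Q_\nu(\theta),\qquad
Q_\nu(\theta):=\tfrac32-\tfrac12\gamma^2+2\gamma\ip\theta\nu-3\re(\nu^2\theta).
\]
The function $Q_\nu$ is affine. If $\nu=\omega^je^{i\alpha}$, then
\[
Q_\nu(\omega^j)=\tfrac32-\tfrac12\cos^23\alpha+2\cos3\alpha\cos\alpha-3\cos2\alpha=\tfrac12\sin^2\alpha\,(1-4\sin^2\alpha)^2 .
\]
Hence $Q_\nu\ge0$ on $T$, and $P=0$ can occur in only two ways. Either $\theta$ is a vertex and $\nu=\pm\theta$, in which case the square forces $z=0$. Or $\theta$ lies on an edge parallel to $\nu$, in which case $z$ lies on that edge and $|z|\ge\frac12$. Thus $|z|^2-\delta+P$ is positive on the compact set of triples $(\theta,z,\nu)$ with $|z|^2\ge\delta$. Moreover, $Q_\nu(0)\ge1$ and $B(0,\frac12)\subseteq T$ imply that $P\ge\frac12$ when $|\theta|\le\frac14$.

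For $|z|^2\ge\delta$ we have
\[
B_{f_\delta}(\theta,z)=B_{f_0}(\theta,z)-\delta s^2-\tfrac12(\delta-|\theta|^2)_+^2 .
\]
The quantity $\frac12(\delta-|\theta|^2)_+^2$ vanishes unless $|\theta|<\frac14$, and it is at most $2\delta s^2\le s^2/8$. Therefore $B_q(z,\theta)+B_{f_\delta}(\theta,z)\ge c_\delta s^2$ for some $c_\delta>0$. Replacing $q$ by $q_\eps$ costs $O(\eps)s^2$, which proves the claim.

\emph{Step 3: the case $|z|^2\le\delta$.}
Now $N(\theta,z)=f_\delta(\theta)+B_{q_\eps}(z,\theta)$. This is non-negative for $|\theta|\le\frac14$, since $q_\eps$ is convex on $B(0,\frac14)$ for small $\eps$. As $\delta,\eps\to0$, the function $N(\cdot,z)$ converges in $C^1(T)$, uniformly in these $z$, to
\[
\tfrac32|\theta|^2-2\re\theta^3+\tfrac12|\theta|^4\ \ge\ \tfrac12|\theta|^2(1-|\theta|)(3-|\theta|).
\]
The limit vanishes on $T$ only at $0$ and at the vertices. Its gradient at $\omega^j$ is $-\omega^j$, so its derivative in every unit direction pointing from $\omega^j$ into $T$ is at least $\sqrt3/2$. Hence there are fixed neighborhoods of the vertices such that, for small $\delta$ and $\eps$, we have $N(\cdot,z)\ge0$ outside them, while within each of them $N(\cdot,z)$ increases at a linear rate away from the vertex. Since $\nabla q_\eps(\omega^j)=0$,
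\begin{equation}\label{eq:vertices}
N(\omega^j,z)=f_\delta(1)-q_\eps(1)+q_\eps(z),
\end{equation}
which does not depend on $j$. So either $z\in M(z)$ or $M(z)=\{1,\omega,\omega^2\}$.

\emph{Step 4: conclusion.}
By Steps 2 and 3, $z\in\conv M(z)$ for every $z\in T$, so $\beta\in\mathcal S$. At $z=0$, the value \eqref{eq:vertices} is $\frac12(1-\delta)^2-\frac12+O(\eps)<0$. Thus \eqref{dom} fails and $\beta<\beta_c$.

Finally, fix a small real $z>0$ at which \eqref{eq:vertices} is negative. Changing the slope to a nearby $\beta'$ perturbs $N(\cdot,z)$ slightly in $C^1(T)$, so its minimizers remain among the vertices. Now $\beta\I_{\omega^j}(z)$ equals $A|\omega^j-z|^2$ plus a term independent of $j$. Hence $M(z)=\{1\}$ if $\beta'>\beta$, and $M(z)=\{\omega,\omega^2\}$ if $\beta'<\beta$. In both cases $z\notin\conv M(z)$. By injectivity and Lemma~\ref{lem:balance}, $\beta'\notin\mathcal S$.
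\end{proof}

\subsection{Unbounded parameter spaces}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:split}}]
Assume (b). For any weight, averaging over $\theta=z\pm t\nu$ gives
\[
G(x,z)\ge\Reg(x,z)+\sup_{t\ge0}\{Lt^2/2-\psi(t^2/2)\}\ge\Reg(x,z)+G(\XP(z),z).
\]
This proves (a) and the final assertion.

Assume (a), and let $U(z,s):=\max_{|\nu|\le1}D(z+s\nu,z)$ for $s>0$. This function is convex in $s$. Optimality of $\XP(z')$ gives $U(z',s')\le\max_{|\nu|\le1}D(z'+s'\nu,z)$, so $U$ is locally Lipschitz. By the theorems of Alexandrov, Rademacher and Fubini, almost every $z$ has two properties: $p$ has a symmetric derivative $H\succeq0$ at $z$, and $U$ is differentiable at $(z,s)$ for almost every $s$. Fix such a $z$ and, for those $s$, put $\lambda(s):=\partial_sU(z,s)/s$.

If $U(z,s)=0$, then $\lambda(s)=0$. Otherwise every maximizer $\nu$ is a unit vector, and $p(z+s\nu)-p(z)$ is a multiple of $\nu$. The function $(z',s')\mapsto U(z',s')-D(z'+s'\nu,z')$ has a minimum at $(z,s)$. Differentiating it gives
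\[
p(z+s\nu)-p(z)=\lambda(s)s\nu,\qquad\nabla_zU(z,s)=s\big(\lambda(s)\nu-H\nu\big).
\]
By Lemma~\ref{lem:balance} there are at least two maximizers. Their difference is an eigenvector of $H$ with eigenvalue $\lambda(s)$.

So $\lambda$ takes finitely many values, all between $0$ and the largest eigenvalue $\lambda_{\max}(z)$ of $H$. Since $s\lambda(s)$ is non-decreasing on a dense set, $\lambda$ cannot jump down and is itself non-decreasing. Also $U(z,s)=\frac12\lambda_{\max}(z)s^2+o(s^2)$ as $s\downarrow0$. It follows that $\lambda\equiv\lambda_{\max}(z)$, so $U(z,s)=\frac12\lambda_{\max}(z)s^2$ for all $s$. In particular,
\[
\lambda_{\max}(z)=\lim_{s\to\infty}\frac2{s^2}\max_{B(z,s)}v .
\]
This limit does not depend on $z$; call it $L$. By continuity, $U(z,s)=\frac12Ls^2$ for all $z$ and $s$. If $L=0$, then $p$ is constant and (b) holds. If $L>0$, then $0\le D(\theta,z)\le\frac L2|\theta-z|^2$, and the computation leading to \eqref{eq:lower} shows that $p$ is $L$-Lipschitz.

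For each $z$ and any radius, we now have $M(z)\subseteq F_z\setminus\{z\}$. By Lemma~\ref{lem:faces}, the closed convex set $F_0$ has no extreme point. It therefore contains a line \citep[Section~18]{Rockafellar}, say with unit direction $\nu$. The convex function $\frac L2|\cdot|^2-D(\cdot,0)$ vanishes on this line, so it is constant on every parallel line \citep[Section~8]{Rockafellar}. Its gradient $L\theta-p(\theta)+p(0)$ is thus invariant under translations along $\nu$, which is (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:three}}]
Let $\theta_-<z<\theta_+$ solve $\I_\theta(z)=r$. These points depend smoothly on $(z,r)$. By Lemma~\ref{lem:balance} and the convexity of $D(\cdot,z)$, consistency at all rates is equivalent to
\begin{equation}\label{eq:equal}
D(\theta_-,z)=D(\theta_+,z),\qquad\forall z\in\Theta,\ r>0 .
\end{equation}
If \eqref{eq:equal} holds, average over $\theta_\pm$ with barycenter $z$ and take the supremum over $r\ge0$. This gives $G(x,z)\ge\Reg(x,z)+G(\XP(z),z)$ for any weight, which is the final assertion.

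\emph{Sufficiency.}
Constant factors do not affect \eqref{eq:equal}, so let $V=\theta^q$ and $v''=\theta^{-2q}$. For $q=0$ we have $D=\I$, and for $q=1$ we have $D=\I/z$. For $q=\frac32$,
\[
\I=\frac{2(\sqrt\theta-\sqrt z)^2}{\sqrt\theta},\qquad D=\frac{(\theta-z)^2}{2\theta z^2}=\frac{\I(\I+8\sqrt z)}{8z^2}.
\]
In each case \eqref{eq:equal} holds.

\emph{Necessity, small rates.}
Equation \eqref{eq:equal} says that $p(z)=(v(\theta_+)-v(\theta_-))/(\theta_+-\theta_-)$. Hence $v\in C^j$ implies $v\in C^{j+1}$, and $v$ is smooth. Fix $z$ and differentiate \eqref{eq:equal} in $r$. This gives
\begin{equation}\label{eq:lambda}
\lambda(\theta_-)=\lambda(\theta_+),\qquad\text{where }\lambda(\theta):=V(\theta)\,\frac{p(\theta)-p(z)}{\theta-z}.
\end{equation}
Write $V(z+h)/V(z)=1+a_1h+a_2h^2+a_3h^3+O(h^4)$. Then $2V(z)\I_{z+h}(z)=h^2-\frac23a_1h^3+O(h^4)$. By \eqref{eq:lambda}, the smooth function $\lambda$ is even in the signed square root of this quantity, so
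\begin{equation}\label{eq:even}
\lambda(z+h)=\lambda_0+\lambda_2\big(h^2-\tfrac23a_1h^3\big)+O(h^4).
\end{equation}
The absence of a linear term means that $(p'V^2)'(z)=0$. Since $z$ is arbitrary and $p$ is not constant, $v''=p'=C/V^2$ with $C>0$. Substituting this into \eqref{eq:lambda} gives
\[
\lambda(z+h)/\lambda_0=1+\tfrac13a_2h^2+\big(\tfrac12a_3-\tfrac16a_1a_2\big)h^3+O(h^4).
\]
Comparison with \eqref{eq:even} yields $9a_3+a_1a_2=0$, that is, $3VV'''+V'V''=0$ on $\Theta$. Integrating twice, we find constants $A,B$ with
\[
V''=\tfrac13AV^{-1/3},\qquad(V')^2=AV^{2/3}+B .
\]

\emph{Necessity, large rates.}
Suppose that $AB\ne0$. Near a finite endpoint $\alpha$ of $\Theta$, the second equation shows that $V$ is bounded and Lipschitz. Since $\I\to\infty$, we must have $V\to0$. Thus $B>0$ and $V\sim\sqrt B\,|\theta-\alpha|$, which gives
\[
\lambda(\theta)\to\frac{C}{\sqrt B\,|z-\alpha|}\qquad\text{as }\theta\to\alpha .
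\]
Near an infinite endpoint $V$ is unbounded, since otherwise $V''$ would have a fixed sign and stay away from $0$. Thus $A>0$, the convex function $V$ tends to $\infty$, and $V\sim K|\theta|^{3/2}$ with $K=(\frac23\sqrt A)^{3/2}$. Then $p$ has a finite limit, $\I_\theta(z)\sim2|\theta|^{1/2}/K$, and
\[
\frac{\lambda(\theta)}{\I_\theta(z)}\to\tfrac12K^2\,|p(\pm\infty)-p(z)|>0\qquad\text{as }\theta\to\pm\infty .
\]
Now let $r\to\infty$ in \eqref{eq:lambda}. If exactly one endpoint is finite, one side stays bounded and the other does not. If both are finite, every $z$ is the midpoint of $\Theta$. If both are infinite, $p(z)=\frac12(p(\infty)+p(-\infty))$ for every $z$. Each case is impossible.

Hence $A=0$, and $V$ is affine, or $B=0$, and $V^{2/3}$ is affine. After an affine change of the observations, $V\propto\theta^q$ with $q\in\{0,1,\frac32\}$, and $v''=C/V^2\propto\theta^{-2q}$.
\end{proof}

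\end{document}
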